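\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\D}{\mathfrak D}
\newcommand{\F}{\mathfrak F}
\newcommand{\Ku}{\mathsf K_u}
\newcommand{\dm}[1]{\langle\mathsf{#1}\rangle}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\pv}{\operatorname{prev}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\hide}{\operatorname{hide}}
\newcommand{\shw}{\operatorname{show}}
\newcommand{\ok}{\operatorname{ok}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Safe}{\mathsf{Safe}}
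\newcommand{\Used}{\mathsf{Used}}
\newcommand{\Live}{\mathsf{Live}}

\title{Undecidability of the synonymy problem for $\mathsf K$ and
$\mathcal{ALC}$ with the universal modality or nominals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two finite theories are synonymous if there are mutually inverse
substitutions translating each into the other. We prove that, in the modal
logic $\mathsf K$ with the universal modality, one cannot decide whether a
theory in two variables is synonymous with the \emph{empty} theory in one
variable. No algorithm even separates such theories from those that have no
unifier. Thus freeness and isomorphism of finitely presented algebras are
undecidable in the corresponding variety, although its word problem is
decidable. Moreover, every recursively enumerable equivalence relation reduces
to isomorphism between algebras of this variety that have the same finite
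quotients as the free algebra of rank one. Synonymy, and the existence of an
invertible substitution turning one formula into another, are undecidable for
each of $\mathsf K$, $\mathsf{KD}$ and $\mathsf{KT}$ extended with either the
universal modality or a single nominal. With role and individual names kept
fixed, synonymy of TBoxes is therefore undecidable in every description logic
containing $\mathcal{ALCO}$ or $\mathcal{ALC}$ with the universal role. In
$\mathcal{ALCQ}$, by contrast, it is {\sc ExpTime}-complete.
\end{abstract}

\section{Introduction}

The \emph{synonymy problem} for a propositional logic asks whether two given
finite theories say the same thing in different vocabularies. That is, can the
variables of each be defined by formulas of the other, so that the axioms are
respected and the two translations undo each other? This is the propositional
form of definitional equivalence \cite{Bouvere}. Algebraically, it is the
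isomorphism problem for finitely presented algebras.

Its most basic instance is the \emph{freeness problem}: is a given theory
synonymous with a theory that has no axioms? A positive answer provides a
unifier of the strongest kind, one which parametrises the models of the theory
bijectively and from which the parameters can be recovered. For groups, the
isomorphism and freeness problems are undecidable by the Adian--Rabin theorem
\cite{Adian,Rabin}. That theorem rests on the undecidability of the word
problem. In the standard modal logics the word problem is just global
consequence, which is decidable.

Wolter and Zakharyaschev \cite{WZ} proved that unifiability is undecidable in
all logics between $\Ku$ and $\mathsf{K4}_u$, where the subscript indicates the
universal modality, and in basic hybrid logics. Pawlowski \cite{Pawlowski} has
recently proved the same for $\mathsf K$. These reductions do not settle
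synonymy. A unifier has to produce just one model on each frame, whereas a
synonymy has to account for every model. In particular, synonymous theories
have equally many models on every finite frame. We know of no earlier
undecidability result for synonymy in the logics treated here. In algebra, Glass
and Madden \cite{GM} showed that abelian lattice-ordered groups have a decidable
word problem and an undecidable isomorphism problem. Bridson \cite{Bridson}
showed that isomorphism is undecidable for finitely presented residually finite
groups with the same finite quotients.

\emph{Our first theorem states that no algorithm separates the free theories of
$\Ku$ from those that are not unifiable.}

This is an analogue of the Adian--Rabin theorem in a setting where the word
problem is decidable: every property lying between freeness and unifiability is
undecidable. The $\Ku$ case of the theorem of \cite{WZ} is one end of this
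range. We also show that synonymy in $\Ku$ is universal among recursively
enumerable equivalence relations. Both results hold for theories in two
variables that have exactly $2^{|W|}$ models on every finite frame $(W,R)$, just
as the empty theory in one variable does.

\emph{Our second construction shows that synonymy is undecidable for
$\mathsf K$, $\mathsf{KD}$ and $\mathsf{KT}$ extended with either the universal
modality or one nominal.}

Unifiability in $\mathsf{KD}_u$ and $\mathsf{KT}_u$ is decided by trying the
substitutions of $\top$ and $\bot$ \cite{WZ}. So synonymy can be undecidable
even where unifiability is easy.

In description logic, unification was proposed as a means of discovering that
one notion has been modelled twice \cite{BN}. Synonymy asks the same about whole
ontologies. Our results make this question undecidable in $\mathcal{ALCO}$ and
all its extensions, including $\mathcal{SHOIQ}$ and $\mathcal{SROIQ}$, and in
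$\mathcal{SHI}$ relative to role boxes. To locate the source of undecidability,
we adapt Williams' classification of one-sided shifts \cite{Williams} and show
that the problem is {\sc ExpTime}-complete in $\mathcal{ALCQ}$.

Section~\ref{universal} treats the universal modality, and
Section~\ref{algebra} gives the algebraic form of its results.
Section~\ref{nominals} deals with nominals and reflexive frames.
Description logics are the subject of Section~\ref{dl}.

\section{Synonymy in modal logic with the universal modality}\label{universal}

Formulas are built from propositional variables with the Boolean connectives and
the boxes $\Box$ and $\forall$, whose duals are $\Diamond$ and $\exists$. A
\emph{frame} is a pair $\F=(W,R)$ with $W\ne\emptyset$ and
$R\subseteq W\times W$. The operator $\Box$ quantifies over $R$-successors, and
$\forall$ over $W$. The logic $\Ku$ has the $\mathsf K$ axioms and rules for
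$\Box$, those of $\mathsf{S5}$ for $\forall$, and the axiom
$\forall p\to\Box p$.

\begin{fact}[\cite{GP,Hem}]\label{fact}
A formula belongs to $\Ku$ iff it is valid in all frames iff it is valid in all
finite frames. The logic $\Ku$ is {\sc ExpTime}-complete.
\end{fact}

A (finite) \emph{theory} is a pair $(P,\varphi)$, where $P$ is a finite set of
variables and $\varphi$ is a formula over $P$. We omit $P$ when it is clear. A
\emph{model} of the theory on $\F$ is a valuation $v\colon P\to 2^W$ under which
$\varphi$ is true at every point.

Let $\s$ be a substitution that replaces the variables of a set $Q$ by formulas
over $P$. It turns a valuation $v$ of $P$ into a valuation $\s^*v$ of $Q$, in
which $q$ denotes the truth set of $\s(q)$ under $v$.

\begin{definition}
Theories $(P,\varphi)$ and $(Q,\psi)$ are \emph{synonymous} over a class
$\mathcal C$ of frames if there are substitutions $\s$ and $\bt$ such that, on
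every frame in $\mathcal C$, the maps $\s^*$ and $\bt^*$ restrict to mutually
inverse bijections between the models of $\varphi$ and the models of $\psi$. A
theory is \emph{free of rank $k$} over $\mathcal C$ if it is synonymous with
$(\{p_1,\dots,p_k\},\top)$ over $\mathcal C$. By default, $\mathcal C$ is the
class of all frames.
\end{definition}

A theory $\varphi$ is \emph{unifiable} if $\s(\varphi)\in\Ku$ for some $\s$.
Free theories are unifiable, and a unifiable theory has a model on every frame.

\begin{theorem}\label{main1}
No decidable set of theories in two variables contains all those that are free
of rank one and contains only unifiable ones. In particular, the freeness and
synonymy problems for $\Ku$ are undecidable.
\end{theorem}

We reduce the domino problem. A \emph{domino system} is a triple
$\D=(T,H,V)$ with $T$ finite and $H,V\subseteq T\times T$. A \emph{tiling} of a
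subset of $\mathbb Z^2$ is a map $\tau$ from this subset to $T$ such that
$(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ wherever these
values are defined. It is undecidable whether $\D$ tiles $\mathbb Z^2$
\cite{Berger}. If it does not then, by compactness, it fails to tile some
finite square.

The idea is to let a valuation mark a row of a tiling, and to move the mark
forward by a substitution. If no tiling exists, the mark gets stuck after
boundedly many steps. The positions where it starts are then in bijection with
those where it gets stuck, by the following simple case of the involution
principle of Garsia and Milne \cite{GarsiaMilne}.

\begin{lemma}\label{paths}
Let $g,h\colon\Omega\to\Omega$ and $G\subseteq\Omega$ satisfy $hgx=x$ for all
$x\in G$. Suppose there is no $x$ with $x,gx,\dots,g^{\ell-1}x\in G$. For
$x\in G\setminus g[G]$, let $k(x)$ be the least $k$ with $g^kx\notin G$. For
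$y\in g[G]\setminus G$, let $l(y)$ be the least $l$ with $h^ly\notin g[G]$. Then
$k(x),l(y)<\ell$, and
\[
x\mapsto g^{k(x)}x,\qquad y\mapsto h^{l(y)}y
\]
are mutually inverse bijections between $G\setminus g[G]$ and
$g[G]\setminus G$.
\end{lemma}

\begin{proof}
Consider the directed graph on $G\cup g[G]$ with an edge from $x$ to $gx$ for
each $x\in G$. All in-degrees and out-degrees are at most one, and there is no
walk with $\ell$ edges. So the graph is a disjoint union of paths with fewer
than $\ell$ edges. Their first vertices form $G\setminus g[G]$ and their last
vertices form $g[G]\setminus G$. The two maps lead from one end of a path to
the other.
\end{proof}

It is convenient to describe formulas by what they define. An \emph{operation}
on tuples of subsets of $W$ is \emph{definable} if it is of the form $\s^*$,
with the same $\s$ for all frames. A \emph{family} of such tuples is
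\emph{definable} if it is the set of models of a theory, again the same for all
frames. Because $\forall$ is available, definable families are closed under
Boolean operations, products and preimages under definable operations.
Equalities and inclusions between the values of definable operations give
definable families. Definable operations are closed under composition and under
definition by finitely many definable cases.

Consequently, if $g$, $h$ and $G$ in Lemma~\ref{paths} are definable, then so is
\begin{equation}\label{image}
g[G]=\{y\mid hy\in G\text{ and }ghy=y\}.
\end{equation}
For fixed $\ell$, the two bijections are then restrictions of definable
operations. Such a case distinction on the first failing step is also how the
unifiers of \cite{WZ} are built.

Now fix $\D$. We need several accessibility relations, and obtain them from $R$
by a standard kind of simulation (cf.\ \cite{KW,Pawlowski}). Identify the
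symbols
\[
\mathsf{succ},\ \mathsf{pred},\ \mathsf{right},\ \mathsf{left},\
\mathsf{store},\ \mathsf{load},\quad d\ \ (d\in T)
\]
with the numbers $0,\dots,m-1$, and put
\begin{equation}\label{sim}
\begin{aligned}
\zeta_a&=\Diamond^a\top\wedge\Box^{a+1}\bot\quad(a\le m),&
\zeta&=\zeta_0\vee\dots\vee\zeta_m,\\
\mu&=\neg\zeta\wedge\neg\Diamond\zeta,&
\langle a\rangle\chi&=\mu\wedge\Diamond\big(\Diamond\zeta_a\wedge
\Diamond(\mu\wedge\chi)\big)\quad(a<m).
\end{aligned}
\end{equation}
In an arbitrary frame, let $M$ be the truth set of $\mu$. For $x,y\in M$, write
$xR_ay$ if $xRwRy$ for some $w\models\Diamond\zeta_a$. Then $\langle a\rangle$
is the diamond of $R_a$. We use the same symbol for the operation on subsets of
$W$, and set
\begin{align*}
A&=\dm{succ}W,& \nx X&=\dm{pred}X,\\
\row_d(X)&=\langle d\rangle(X\setminus\nx X),& \pv X&=\dm{succ}X.
\end{align*}

With a tiling $\tau$ of $\mathbb Z^2$ we associate a frame $\F_\tau$. Let
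$\mathbb N=\{0,1,\dots\}$, and fix a bijection $b$ from $\mathbb Z$ onto the
negative integers. The intended relations on $\mathbb Z$ are
\begin{align*}
R_{\mathsf{succ}}&=\{(j,j+1)\mid j\in\mathbb N\},&
R_{\mathsf{pred}}&=R_{\mathsf{succ}}^{-1},\\
R_{\mathsf{right}}&=\{(i,i+1)\mid i\in\mathbb Z\},&
R_{\mathsf{left}}&=R_{\mathsf{right}}^{-1},\\
R_{\mathsf{load}}&=\{(i,b(i))\mid i\in\mathbb Z\},&
R_{\mathsf{store}}&=R_{\mathsf{load}}^{-1},\\
R_d&=\{(i,j)\in\mathbb Z\times\mathbb N\mid\tau(i,j)=d\}.
\end{align*}
The points of $\F_\tau$ are the integers, the triples $(x,a,y)$ with $xR_ay$,
and further points $c_0,\dots,c_m$. Its arrows are
\[
x\to(x,a,y),\qquad (x,a,y)\to y,\qquad (x,a,y)\to c_a,\qquad c_{a+1}\to c_a .
\]
Every integer and every triple begins an infinite path, so $\zeta_a$ is true
exactly at $c_a$. Hence $M=\mathbb Z$, the relations given by \eqref{sim} are
the intended ones, and $A=\mathbb N$. For $X=[j,\infty)$ with $j\ge0$ we have
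\[
\nx X=[j+1,\infty),\qquad \row_d(X)=\{i\mid\tau(i,j)=d\}.
\]

Returning to an arbitrary frame, call $X\subseteq W$ \emph{good} if the
following conditions hold.
\begin{itemize}
\item[(G1)] $X\ne\emptyset$, $\nx X\subseteq X$ and $\pv\nx X=X$.
\item[(G2)] Every point of $M$ lies in some $\row_d(X)$ and has both an
$R_{\mathsf{right}}$-successor and an $R_{\mathsf{left}}$-successor.
\item[(G3)] If $x\in\row_d(X)$, $y\in\row_{d'}(X)$, and
$xR_{\mathsf{right}}y$ or $yR_{\mathsf{left}}x$, then $(d,d')\in H$.
\item[(G4)] If $\row_d(X)\cap\row_{d'}(\nx X)\ne\emptyset$, then $(d,d')\in V$.
\end{itemize}
The family $\Good$ of good sets is definable. By \eqref{image}, so are
\[
\First=\Good\setminus\nx[\Good],\qquad \Last=\nx[\Good]\setminus\Good .
\]
Condition (G1) implies that good sets are contained in $A$ and that the members
of $\Last$ are nonempty. Say that a frame is \emph{$\ell$-bounded} if it has no
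subset $X$ such that $X,\nx X,\dots,\nx^{\ell-1}X$ are all good.

\begin{lemma}\label{good}
\begin{itemize}
\item[\rm(i)] In $\F_\tau$ we have $\First=\{A\}$ and $\Last=\emptyset$.
\item[\rm(ii)] If $\D$ does not tile the $\ell\times\ell$ square, then every
frame is $\ell$-bounded.
\item[\rm(iii)] In every finite frame, $|\First|=|\Last|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sets satisfying (G1) are the intervals $[j,\infty)$ with $j\ge0$. They
satisfy (G2)--(G4) because $\tau$ is a tiling.

(ii) Suppose $X,\dots,\nx^{\ell-1}X$ are good. Then $M\ne\emptyset$. By (G2),
there are points $x_i\in M$, $i\in\mathbb Z$, with
$x_iR_{\mathsf{right}}x_{i+1}$ for $i\ge0$ and $x_iR_{\mathsf{left}}x_{i-1}$ for
$i\le0$. For $0\le j<\ell$, choose $\tau(i,j)$ with
\begin{equation}\label{strip}
x_i\in\row_{\tau(i,j)}(\nx^jX).
\end{equation}
By (G3) and (G4), $\tau$ tiles $\mathbb Z\times\{0,\dots,\ell-1\}$, a
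contradiction.

(iii) The operation $\nx$ is injective on $\Good$, so $|\Good|=|\nx[\Good]|$.
\end{proof}

Lemmas~\ref{paths} and~\ref{good} already show that synonymy of $\First$ and
$\Last$ is undecidable. To reach freeness, we shall cut a copy of
$\Safe\times\First$ out of $2^W$, for a suitable family $\Safe$, and put
$\Safe\times\Last$ in its place. We arrange that in $\F_\tau$ the part cut out
is the whole of $2^W$. Define
\[
\hide U=(U\setminus M)\cup(\dm{store}U\setminus A),\qquad
\shw U=(U\setminus M)\cup\dm{load}U .
\]
In every frame, $\hide U$ is disjoint from $A$. In $\F_\tau$ we have
$\shw\hide U=U$ for all $U$. Let
\[
\Safe=\{U\subseteq W\mid \shw\hide U=U\ \text{ and }\
U\cap A\notin\First\setminus\{A\}\},
\]
and consider the definable operations
\begin{align*}
\iota(U,X)&=\begin{cases}U&\text{if }X=A,\\
\hide U\cup X&\text{otherwise,}\end{cases}\\
\kappa(Z)&=\begin{cases}
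(\shw(Z\setminus A),\,Z\cap A)&\text{if }Z\cap A\in\First\setminus\{A\},\\
(Z,A)&\text{otherwise.}\end{cases}
\end{align*}

\begin{claim}\label{inj}
In every frame, $\kappa\iota(U,X)=(U,X)$ for all $(U,X)\in\Safe\times\First$.
\end{claim}

\begin{proof}
Let $Z=\iota(U,X)$. If $X=A$, then $Z=U$. As $U\in\Safe$, the second case of
$\kappa$ applies and gives $(U,A)$. If $X\ne A$, then $Z\cap A=X$ and
$Z\setminus A=\hide U$. So the first case applies and gives
$(\shw\hide U,X)=(U,X)$.
\end{proof}

Thus $\iota$ maps $\Safe\times\First$ bijectively onto the definable family
\[
\Used=\{Z\mid\kappa(Z)\in\Safe\times\First\text{ and }\iota\kappa(Z)=Z\}.
\]
Let $\varphi_\D(p,q)$ be a formula whose models are the pairs in
\begin{equation}\label{phi}
\big((2^W\setminus\Used)\times\{\emptyset\}\big)\ \cup\
(\Safe\times\Last).
\end{equation}
This union is disjoint, since $\emptyset\notin\Last$. All the definitions above
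are explicit, so $\varphi_\D$ can be computed from $\D$.

\begin{lemma}\label{mainlemma}
\begin{itemize}
\item[\rm(i)] The theory $\varphi_\D$ has no model on any frame $\F_\tau$.
\item[\rm(ii)] For each $\ell$, it is free of rank one over the class of
$\ell$-bounded frames.
\item[\rm(iii)] It has exactly $2^{|W|}$ models on every finite frame $(W,R)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In $\F_\tau$ we have $\First=\{A\}$, so $\Safe=2^W$ and $\Used=2^W$. Also
$\Last=\emptyset$. Hence both parts of \eqref{phi} are empty.

(ii) Apply Lemma~\ref{paths} to $\nx$, $\pv$ and $\Good$. It gives definable
operations $\gamma$ and $\delta$ which, in every $\ell$-bounded frame, restrict
to mutually inverse bijections $\First\to\Last$ and $\Last\to\First$. Put
\begin{align*}
\Phi(Z)&=\begin{cases}(Z,\emptyset)&\text{if }Z\notin\Used,\\
(U,\gamma X)&\text{if }Z\in\Used\text{ and }\kappa(Z)=(U,X),\end{cases}\\
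\Psi(U,Y)&=\begin{cases}U&\text{if }Y=\emptyset,\\
\iota(U,\delta Y)&\text{otherwise.}\end{cases}
\end{align*}
These operations are definable. They match $2^W\setminus\Used$ with the first
part of \eqref{phi} and, by Claim~\ref{inj}, $\Used$ with the second part. On
both parts they are mutually inverse.

(iii) The number of models is
$2^{|W|}-|\Safe|\cdot|\First|+|\Safe|\cdot|\Last|$. Now use
Lemma~\ref{good}(iii).
\end{proof}

If $\D$ tiles the plane, then $\varphi_\D$ is not unifiable, by
Lemma~\ref{mainlemma}(i). Otherwise $\varphi_\D$ is free of rank one, by
Lemmas~\ref{good}(ii) and~\ref{mainlemma}(ii). This proves
Theorem~\ref{main1}.

By Fact~\ref{fact}, one can check whether given substitutions form a synonymy.
So synonymy is a recursively enumerable equivalence relation. The next theorem
shows that it is as complicated as such a relation can be.

\begin{theorem}\label{ceer}
Let $\equiv$ be a recursively enumerable equivalence relation on the positive
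integers. There is a computable sequence of theories $\varphi_i(p,q)$ such that
$\varphi_i$ and $\varphi_j$ are synonymous iff $i\equiv j$. Each $\varphi_i$
has exactly $2^{|W|}$ models on every finite frame $(W,R)$.
\end{theorem}

\begin{proof}
We use the following simulation theorem \cite{AS,DRS}. For every finite
alphabet $\Sigma$ and recursively enumerable set $B\subseteq\Sigma^*$, there
are a domino system $\D$ and a map $\pi\colon T\to\Sigma$ with this property:
the maps $\pi\circ\tau$, where $\tau$ tiles $\mathbb Z^2$, are exactly the maps
$(i,j)\mapsto w_i$, where $w\in\Sigma^{\mathbb Z}$ has no factor in $B$.

Take $\Sigma=\{\#,\mathsf y,\mathsf n\}$. Let $B$ consist of the words
$\#w_1\dots w_k$ such that $w_i=\mathsf y$ and $w_j\ne\mathsf y$ for some
$i,j\le k$ with $i\equiv j$. Repeat the construction above for the resulting
$\D$, with an additional relation $R_\sigma$ for each $\sigma\in\Sigma$. In
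$\F_\tau$, put $R_\sigma=\{(i,i)\mid\pi(\tau(i,0))=\sigma\}$. Add one condition
to the definition of a good set:
\begin{itemize}
\item[(G5)] A point of $\row_d(X)$ has an $R_\sigma$-successor iff
$\sigma=\pi(d)$.
\end{itemize}
Since $\pi\circ\tau$ is constant on columns, the sets $[j,\infty)$ are still
good in $\F_\tau$. So Lemmas~\ref{good} and~\ref{mainlemma} hold with the same
proofs. Define
\[
\chi_i=\exists\big(\langle\#\rangle\top\wedge\dm{right}^i\dm y\top\big),\qquad
\varphi_i=(\chi_i\wedge\varphi_\D)\vee(\neg\chi_i\wedge\forall\neg q).
\]
The truth value of $\chi_i$ depends only on the frame. Hence the number of
models on a finite frame is as stated.

Suppose $i\equiv j$. We claim that, for some $\ell$, all frames satisfying
$\chi_i\wedge\neg\chi_j$ are $\ell$-bounded. In such a frame that is not
$\ell$-bounded, choose the path in the proof of Lemma~\ref{good}(ii) so that
$x_0,\dots,x_i$ witness $\chi_i$. Then $x_j$ has no $R_{\mathsf y}$-successor.
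By (G5), in the strip \eqref{strip} all tiles of column $0$ project to $\#$, all
tiles of column $i$ project to $\mathsf y$, and no tile of column $j$ projects to
$\mathsf y$. If such strips existed for all $\ell$, compactness would give a
tiling of the plane whose projection contains a word of $B$. This proves the
claim.

The same holds with $i$ and $j$ exchanged. So, by Lemma~\ref{mainlemma}(ii),
$\varphi_i$ and $\varphi_j$ are synonymous over the frames satisfying
$\chi_i\wedge\neg\chi_j$, and over those satisfying $\chi_j\wedge\neg\chi_i$. On
the remaining frames they have the same models. A definition by cases gives a
synonymy over all frames.

Suppose $i\not\equiv j$. Let $w_0=\#$, let $w_k=\mathsf y$ for all positive
$k\equiv i$, and let $w_k=\mathsf n$ for all other $k\in\mathbb Z$. This sequence
has no factor in $B$, so it is the projection of a tiling $\tau$. The frame
$\F_\tau$ satisfies $\chi_i\wedge\neg\chi_j$. On it, $\varphi_j$ has a model and
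$\varphi_i$ has none.
\end{proof}

\section{Isomorphism modulo equational theories}\label{algebra}

Let $\mathcal V$ be the variety of Boolean algebras with two operators $\Box$
and $\forall$ that preserve finite meets and satisfy
\[
\forall x\le x,\qquad \forall x\le\forall\forall x,\qquad
x\le\forall\neg\forall\neg x,\qquad \forall x\le\Box x .
\]
Write $\mathbf F_k$ for its free algebra of rank $k$. A finite set of relations
can be combined into a single one, $\varphi=1$, so finite presentations are
theories $(P,\varphi)$. The algebra presented consists of the formulas over $P$,
where $\alpha$ and $\beta$ are identified if
$\forall\varphi\to(\alpha\leftrightarrow\beta)\in\Ku$.

By Fact~\ref{fact}, the word problem of $\mathcal V$ is uniformly decidable and
its finitely presented algebras are residually finite. By the same fact,
$\alpha$ and $\beta$ are identified iff they have the same truth set in every
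model of $\varphi$. Hence a substitution $\s$ induces a homomorphism from the
algebra of $(Q,\psi)$ to that of $(P,\varphi)$ iff $\s^*$ sends models of
$\varphi$ to models of $\psi$. Two substitutions induce the same homomorphism
iff they agree on these models. It follows that two presentations define
isomorphic algebras iff they are synonymous. Also, a presentation is unifiable
iff its algebra has a homomorphism into a free algebra.

\begin{theorem}
\begin{itemize}
\item[\rm(i)] Let $\mathcal P\subseteq\mathcal V$ be closed under isomorphism
and contain $\mathbf F_k$ for some finite $k\ge1$. Suppose that every member of
$\mathcal P$ has a homomorphism into a free algebra. Then it is undecidable
whether a finite presentation defines a member of $\mathcal P$.
\item[\rm(ii)] Every recursively enumerable equivalence relation is computably
reducible to isomorphism between finitely presented two-generated algebras of
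$\mathcal V$ having the same finite quotients as $\mathbf F_1$. In particular,
there are infinitely many such algebras up to isomorphism.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Add to $(\{p,q\},\varphi_\D)$ another $k-1$ generators and no relations. If
$\D$ does not tile the plane, this presents $\mathbf F_k$. Otherwise the
presentation is not unifiable.

(ii) Let $\mathbf A$ be presented by one of the theories of Theorem~\ref{ceer}.
A finite $\mathbf B\in\mathcal V$ is a product of powerset algebras of finite
frames, and homomorphisms from $\mathbf A$ to such a factor are models on that
frame. So there are exactly $|\mathbf B|$ homomorphisms
$\mathbf A\to\mathbf B$, as there are from $\mathbf F_1$. Classify homomorphisms
by their images and use induction on $|\mathbf B|$. This shows that $\mathbf A$
and $\mathbf F_1$ have equally many surjections onto $\mathbf B$. Now apply
Theorem~\ref{ceer}, taking $\equiv$ to be equality for the last assertion.
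\end{proof}

\section{Synonymy in modal logics with nominals}\label{nominals}

We now consider the language with $\Box$ and one \emph{nominal} $n$, but without
$\forall$. A frame for this language comes with a distinguished point, and $n$
is true exactly there. Substitutions may use $n$ but do not replace it. Models
and synonymy are defined as before. The construction of this section works for
both languages, so we speak of the \emph{nominal case} and the \emph{universal
case}.

\begin{definition}
Let $\s$ replace the variables of $P$ by formulas over $P$. It is
\emph{invertible} over $\mathcal C$ if there is a substitution $\bt$ such that
$\s^*$ and $\bt^*$ are mutually inverse on all valuations of $P$ in every frame
of $\mathcal C$. The \emph{invertible matching problem} asks, given $\varphi$ and
$\psi$ over $P$, whether $\s(\varphi)\leftrightarrow\psi$ is valid in
$\mathcal C$ for some invertible $\s$.
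\end{definition}

Clearly, a positive answer implies that $\varphi$ and $\psi$ are synonymous.

\begin{theorem}\label{main2}
In both the nominal and the universal case, the synonymy and invertible matching
problems are undecidable over every class of frames that contains all reflexive
frames. In particular, this holds for $\mathsf K$, $\mathsf{KD}$ and
$\mathsf{KT}$ extended with one nominal or with the universal modality.
\end{theorem}

Three changes to the earlier argument are needed. First, variable free formulas
cannot mark the points $c_a$ in a reflexive frame, so we use variables and force
their values. Second, without $\forall$ we cannot test whether a substitution
can be undone at all points. We therefore use one that is always invertible,
obtained by Fredkin's second-order construction for cellular automata (see
\cite{TM}). Third, a formula evaluated at $n$ inspects only nearby points, so we
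add variables that carry news of distant errors towards $n$. The nominal itself
is used as in \cite{WZ}, to make one truth value available at many points.

Fix $\D$, and let $m$ be as in \eqref{sim}. Our variables are
$z_0,\dots,z_m,p,q,e,f$. Redefine $\zeta_a$ in \eqref{sim} to be $z_a$. In the
nominal case, also add the conjunct $\Diamond n$ to $\mu$. The set $M$, the
relations $R_a$ and the operations $\nx$, $\pv$, $\row_d$ now depend on the
values of $z_0,\dots,z_m$.

For $X,Y\subseteq M$, let $\ok(X,Y)$ be the set of all $x\in M$ such that
\begin{itemize}
\item $x$ lies in some $\row_d(X)$ and has an $R_{\mathsf{right}}$-successor;
\item $x\in\row_d(X)\cap\dm{right}\row_{d'}(X)$ implies $(d,d')\in H$;
\item $x\in\row_d(X)\cap\row_{d'}(Y)$ implies $(d,d')\in V$.
\end{itemize}
Define an operation $g$ on valuations as follows. It changes neither the $z_a$
nor any value outside $M$. If $X,Y,E,F$ are the restrictions of $p,q,e,f$ to
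$M$, it replaces them by
\begin{equation}\label{fredkin}
\begin{aligned}
X'&=Y,& Y'&=X\oplus\pv Y\oplus\nx Y,\\
E'&=F,& F'&=E\oplus\big((M\setminus\ok(X,Y))\cup\dm{right}F\big),
\end{aligned}
\end{equation}
where $\oplus$ is symmetric difference. These equations can be solved for $Y$,
$X$, $F$ and $E$, in this order. So $g$ is a bijection on every frame, and both
$g$ and $g^{-1}$ are given by substitutions that do not use $\forall$.

Let $\boxplus$ stand for $\Box^{m+1}$ in the nominal case and for $\forall$ in
the universal case. Let $\chi$ be the conjunction of the following formulas,
where $a,a'\le m$ and $a\ne a'$:
\begin{gather}
\neg{\boxplus}\neg z_a,\quad \neg{\boxplus}\zeta,\quad
{\boxplus}\neg(z_a\wedge z_{a'}),\quad
{\boxplus}\big(z_a\to\Box(z_0\vee\dots\vee z_a)\big),\label{L1}\\
\neg{\boxplus}\neg p,\quad {\boxplus}(\nx p\to p),\quad
{\boxplus}(p\leftrightarrow\pv\nx p),\quad
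{\boxplus}(q\leftrightarrow\nx p),\label{L2}\\
{\boxplus}(\neg e\wedge\neg f).\label{L3}
\end{gather}
A valuation is \emph{live} if it makes $\chi$ true at the distinguished point
(nominal case) or at all points (universal case). Let $\Live$ be the family of
live valuations. Let $\chi^-$ be the result of applying the substitution for
$g^{-1}$ to $\chi$. In the universal case put
\[
\alpha_\D=\chi\wedge\neg\chi^-,\qquad \beta_\D=\chi^-\wedge\neg\chi .
\]
In the nominal case put
\[
\alpha_\D=n\to(\chi\wedge\neg\chi^-),\qquad
\beta_\D=n\to(\chi^-\wedge\neg\chi).
\]
In both cases, the models of $\alpha_\D$ form $\Live\setminus g[\Live]$ and the
models of $\beta_\D$ form $g[\Live]\setminus\Live$.

\begin{lemma}\label{lem2}
\begin{itemize}
\item[\rm(i)] If $\D$ tiles the plane, then there is a reflexive frame on which
$\alpha_\D$ has a model and $\beta_\D$ has none.
\item[\rm(ii)] Otherwise there is a substitution $\s$ such that, in every frame,
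$\s^*$ is its own inverse and $\s(\alpha_\D)\leftrightarrow\beta_\D$ is valid.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a tiling $\tau$. Add to $\F_\tau$ a point $o$, an arrow from $o$ to
$c_m$, and arrows in both directions between $o$ and every integer. Then make
all points reflexive. In the nominal case let $o$ be the distinguished point.
Every point is reachable from $o$ in $m+1$ steps, so at $o$ the operator
$\boxplus$ ranges over the whole frame.

Each point other than $c_0,\dots,c_m$ reaches $o$. Hence the only nonempty
proper subsets closed under successors are the $m+1$ sets $\{c_0,\dots,c_a\}$.
Under a live valuation, \eqref{L1} makes the truth sets of
$z_0\vee\dots\vee z_a$, for $a\le m$, a strictly increasing chain of such
subsets. Thus $z_a$ denotes $\{c_a\}$. It follows that $M=\mathbb Z$ and that the
$R_a$ are the intended relations.

By \eqref{L2} and \eqref{L3}, the live valuations are exactly the valuations
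$v_j$, $j\ge0$, with these values of the $z_a$ and with
\[
v_j(p)=[j,\infty),\qquad v_j(q)=[j+1,\infty),\qquad v_j(e)=v_j(f)=\emptyset .
\]
As $\tau$ is a tiling, $\ok(v_j(p),v_j(q))=M$. So \eqref{fredkin} gives
$gv_j=v_{j+1}$. Therefore $v_0$ is a model of $\alpha_\D$, and $\beta_\D$ has no
model.

(ii) Suppose $\D$ does not tile the $\ell\times\ell$ square, and let $K=3\ell$.

\begin{claim}
In no frame are $v,gv,\dots,g^{K-1}v$ all live.
\end{claim}

\begin{proof}[Proof of Claim]
Suppose they are. They all determine the same $M$ and $R_a$. By
\eqref{fredkin}, the restrictions of $p,q,e,f$ to $M$ under $g^tv$ can be
written as $X_t,X_{t+1},E_t,E_{t+1}$, where
\[
E_t\oplus E_{t+2}=(M\setminus\ok(X_t,X_{t+1}))\cup\dm{right}E_{t+1}.
\]
Call $x\in M$ \emph{$i$-clean} if $x\notin E_t$ for $i\le t\le K-i$. The
equation shows that an $i$-clean point lies in $\ok(X_t,X_{t+1})$ for
$i\le t\le K-i-2$, and that all its $R_{\mathsf{right}}$-successors are
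$(i+1)$-clean. If $i<\ell$, this range of $t$ includes $\ell,\dots,2\ell-1$. In
particular, the point has an $R_{\mathsf{right}}$-successor.

By \eqref{L2}, some $x_0\in M$ lies in the range of $\boxplus$. By \eqref{L3},
it is $0$-clean. We obtain an $R_{\mathsf{right}}$-path $x_0,\dots,x_{\ell-1}$
whose points all lie in $\ok(X_t,X_{t+1})$ for $\ell\le t<2\ell$. For
$i,j<\ell$, choose $\tau(i,j)$ with $x_i\in\row_{\tau(i,j)}(X_{\ell+j})$. This
tiles the $\ell\times\ell$ square, a contradiction.
\end{proof}

Lemma~\ref{paths} now pairs the models of $\alpha_\D$ with those of $\beta_\D$.
These two sets are disjoint. Let $\rho$ exchange paired valuations and fix all
others. Then $\rho v=g^{k(v)}v$ with $|k(v)|<K$, where $k(v)$ is determined by
which of the valuations $g^jv$, $|j|\le K$, are live. So there are formulas
$\theta_k$ such that $k(v)=k$ iff $\theta_k$ is true at the distinguished point
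(nominal case) or, equivalently at one or at all points (universal case).

Let $\theta'_k$ be $\Diamond(n\wedge\theta_k)$ in the nominal case and
$\theta_k$ in the universal case. At every point of $M$, the formula
$\theta'_k$ is true iff $k(v)=k$. Outside $M$, no power of $g$ changes anything.
Hence, if $\s_k$ is a substitution defining $g^k$, then $\rho=\s^*$ for the
substitution given on each variable $u$ by
\[
\s(u)=(\neg\mu\wedge u)\vee\bigvee_{|k|<K}
\big(\mu\wedge\theta'_k\wedge\s_k(u)\big).
\]
Thus $\s(\alpha_\D)$ and $\beta_\D$ have the same models. In the nominal case,
both are true at every point other than the distinguished one. In the universal
case, each has the same truth value at all points. Either way,
$\s(\alpha_\D)\leftrightarrow\beta_\D$ is valid.
\end{proof}

Theorem~\ref{main2} follows from Lemma~\ref{lem2} and the undecidability of the
domino problem.

\section{Applications to description logics}\label{dl}

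We use the standard syntax and semantics of description logics \cite{DL}.
Concept names play the part of variables, and a frame is a domain with an
interpretation of the role and individual names. A TBox, together with a finite
set of concept names including those it uses, is then a theory. Synonymy in a
description logic $\mathcal L$ is defined by substituting $\mathcal L$-concepts
for concept names. As in unification, role and individual names are not
replaced. We write $\mathcal{ALC}^u$ for $\mathcal{ALC}$ with the universal role.

\begin{theorem}
\begin{itemize}
\item[\rm(i)] Synonymy of TBoxes is undecidable in every description logic
containing $\mathcal{ALCO}$ or $\mathcal{ALC}^u$.
\item[\rm(ii)] Let $\mathcal T$ be any satisfiable $\mathcal{ALC}^u$ TBox over a
finite set $P$ of concept names, at least one of which does not occur in
$\mathcal T$. Then it is undecidable whether a given $\mathcal{ALC}^u$ TBox,
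which may use further role names, is synonymous with $(P,\mathcal T)$.
\item[\rm(iii)] Relative to a fixed role box, it is undecidable whether a
$\mathcal{SHI}$ TBox is synonymous with the empty TBox over one concept name.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use $\{\top\sqsubseteq\alpha_\D\}$ and $\{\top\sqsubseteq\beta_\D\}$. The
substitution of Lemma~\ref{lem2}(ii) is available in the larger language. The
frame of Lemma~\ref{lem2}(i) rules out a synonymy in any language.

(ii) Let $p\in P$ be unused and let $q\notin P$. Write $\varphi_\D(p,q)$ with a
role $r$ not occurring in $\mathcal T$, and consider
$\mathcal T\cup\{\top\sqsubseteq\varphi_\D\}$ over $P\cup\{q\}$. If $\D$ does
not tile the plane, this TBox is synonymous with $(P,\mathcal T)$. If $\tau$ is
a tiling, take countably infinitely many disjoint copies of a countable model
of $\mathcal T$. Their union is a model of $\mathcal T$. Interpret $r$ on its
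domain as a copy of $\F_\tau$. On the resulting frame, the extended TBox has no
model.

(iii) As in \cite{WZ}, let the role box say that $s$ is transitive and symmetric
and contains $r$. Translate $\Box C$ as $\forall r.C$ and $\forall C$ as
$C\sqcap\forall s.C$. In a model of the role box, the reflexive closure of $s$
is an equivalence relation whose classes are closed under $r$. Translated
formulas are evaluated in each class separately, with $\forall$ as its universal
modality. So a synonymy of $\varphi_\D$ with the empty theory carries over. If
$\tau$ is a tiling, use $\F_\tau$ with $s$ universal.
\end{proof}

Without nominals and the universal role, even number restrictions leave the
problem decidable. The proof below adapts the amalgamation method of Williams
\cite{Williams}, which was extended to ordered trees by Aubrun and B\'eal
\cite{AB}; see also \cite{BBG}.

\begin{theorem}\label{alcq}
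Synonymy of $\mathcal{ALCQ}$ TBoxes is {\sc ExpTime}-complete, with numbers
written in binary.
\end{theorem}

Let $R_1,\dots,R_k$ be the roles occurring in the two TBoxes. Other roles can
be removed from substitutions by interpreting them as empty.

A \emph{table} consists of a finite commutative monoid $S$, a finite set $E$,
and maps $\inp,\out_1,\dots,\out_k\colon E\to S$. We require that, for some $N$,
$Ns=(N+1)s$ for all $s\in S$. Infinite sums are then defined by capping
multiplicities at $N$. A \emph{run} on a frame is a map $\rho\colon W\to E$ with
\[
\inp(\rho(x))=\sum_{r=1}^k\ \sum_{xR_ry}\out_r(\rho(y))
\qquad\text{for all }x\in W.
\]
Runs are the models of an $\mathcal{ALCQ}$ TBox with one concept name for each
element of $E$. So we can speak of synonymy of tables.

Put $E_s=\inp^{-1}(s)$. The \emph{profile} of $s$ is the multiset of the tuples
$(\out_1(e),\dots,\out_k(e))$, $e\in E_s$. Write $s\approx t$ if $s+u$ and $t+u$
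have the same profile for every $u\in S$. This is a congruence. A table is
\emph{trim} if the values of the maps $\out_r$ generate $S$. It is
\emph{reduced} if, in addition, $\approx$ is equality.

\begin{lemma}\label{reduce}
From a TBox one can compute a synonymous reduced table in exponential time.
\end{lemma}

\begin{proof}
Write all quantified subconcepts in the form $(\ge n_i\ R_{r_i}.C_i)$ with
$n_i\ge1$. Let $S=\prod_i\{0,\dots,n_i\}$, with truncated addition. Consider a
pair consisting of a set of concept names and some $s\in S$. It evaluates all
subconcepts, if we regard the $i$th number restriction as true iff $s_i=n_i$.
Let $E$ consist of the pairs that satisfy all inclusions of the TBox, and let
$\inp$ be the second projection. The $i$th coordinate of $\out_r(e)$ is $1$ if
$r=r_i$ and $e$ makes $C_i$ true, and $0$ otherwise.

A model gives a run by recording, at each point, the concept names and the
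truncated numbers of successors. By induction on concepts, every run arises in
this way from a unique model. Both directions are definable.

Now repeatedly replace $S$ by the submonoid generated by the values of the
$\out_r$, and delete those $e$ for which $\inp(e)$ lies outside it. This does
not change the runs, and ends in a trim table.

In a trim table, choose a representative $\bar s$ of the $\approx$-class of each
$s$, and bijections $\beta_s\colon E_s\to E_{\bar s}$ preserving all $\out_r$.
Form the table with monoid $S/{\approx}$, set $\bigcup_sE_{\bar s}$ and the
induced maps. It is trim. A run $\rho$ of the old table gives the run
$\rho'(x)=\beta_{\inp(\rho(x))}(\rho(x))$ of the new one. Conversely, given a run
$\rho'$ of the new table, compute in $S$
\[
s(x)=\sum_r\sum_{xR_ry}\out_r(\rho'(y)),
\]
and put $\rho(x)=\beta_{s(x)}^{-1}(\rho'(x))$. Since the $\beta_s$ preserve the
$\out_r$, this is a run, and the two maps are mutually inverse. Both are
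definable. After at most $|S|$ such steps the table is reduced. The whole
procedure is polynomial in the size of the first table.
\end{proof}

\begin{lemma}\label{unique}
Synonymous reduced tables are isomorphic.
\end{lemma}

\begin{proof}
Fix a synonymy between reduced tables $(S,E,\dots)$ and $(S',E',\dots)$, given
by concepts of depth at most $d$. It pairs each run $\rho$ with a run $\rho'$,
and commutes with restriction to subsets closed under successors.

A \emph{context} $C$ is a frame, possibly empty, with a run $\rho$ and subsets
$C_1,\dots,C_k$. Put $s(C)=\sum_r\sum_{y\in C_r}\out_r(\rho(y))$, and define
$s'(C)$ from $\rho'$ in the same way. Both maps are additive with respect to the
disjoint union $C+B$ of contexts. Both are surjective. Indeed, in a trim table
every element of the monoid is a finite sum of values $\out_r(e)$. Expanding
each $\inp(e)$ in this way, again and again, gives a run on a tree whose root
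has any prescribed label.

Add to $C$ a new point, without predecessors, whose $R_r$-successors are the
points of $C_r$. The extensions of $\rho$ to it correspond to $E_{s(C)}$, and
those of $\rho'$ to $E'_{s'(C)}$. So the synonymy induces a bijection
$\beta_C\colon E_{s(C)}\to E'_{s'(C)}$. Let $C[e,r]$ be the context on the
extended frame in which the new point has label $e$ and is the only member of
the $r$th subset, the other subsets being empty. Then
\begin{equation}\label{root}
s(C[e,r])=\out_r(e),\qquad s'(C[e,r])=\out'_r(\beta_C(e)).
\end{equation}

The \emph{successor context} of a point is given by its sets of
$R_r$-successors. Write $C\sim_0D$ if $s(C)=s(D)$. Write $C\sim_{j+1}D$ if there
are bijections $C_r\to D_r$ under which corresponding points have the same label
in $E$ and $\sim_j$-related successor contexts. Each $\sim_j$ implies $\sim_0$.
We prove by downward induction on $j\le d+1$ that
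\begin{equation}\label{down}
C\sim_jD\quad\text{implies}\quad s'(C)=s'(D).
\end{equation}
For $j=d+1$, corresponding points satisfy the same concepts of depth at most
$d$, and so have the same label in $E'$.

Assume \eqref{down} for $j+1$, and let $C\sim_jD$. For every context $B$ we have
$C+B\sim_jD+B$. Hence $(C+B)[e,r]\sim_{j+1}(D+B)[e,r]$ for all $r$ and all
$e\in E_{s(C+B)}$. By \eqref{root},
\[
\out'_r(\beta_{C+B}(e))=\out'_r(\beta_{D+B}(e)).
\]
Thus $s'(C)+s'(B)$ and $s'(D)+s'(B)$ have the same profile. Since $s'(B)$ is
arbitrary and the second table is reduced, $s'(C)=s'(D)$.

By \eqref{down} for $j=0$ and by symmetry, $s(C)\mapsto s'(C)$ is a well-defined
monoid isomorphism $S\to S'$. Choose one context $C$ for each value of $s(C)$.
By \eqref{root}, the bijections $\beta_C$ extend this map to an isomorphism of
tables.
\end{proof}

Isomorphic tables are obviously synonymous. So Lemmas~\ref{reduce}
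and~\ref{unique} reduce synonymy to isomorphism of two finite structures of
exponential size, and hence of two graphs of exponential size. Isomorphism of
graphs with $v$ vertices is decidable in time $\exp((\log v)^{O(1)})$
\cite{Babai}, which here is exponential in a polynomial of the input size. For
the lower bound, a TBox is synonymous with $\{\top\sqsubseteq\bot\}$ iff it is
unsatisfiable, and this is {\sc ExpTime}-hard already for $\mathcal{ALC}$
\cite{DL}. This proves Theorem~\ref{alcq}.

\section{Conclusion}

Once the universal modality or a nominal is added to $\mathsf K$, no algorithm
can tell whether two finite theories differ only in vocabulary. With the
universal modality, even the empty theory in one variable cannot be recognised.

Our reductions move a mark in both directions along a relation, and the frames
they use are not transitive. They therefore leave open the synonymy problem for
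$\mathsf{K4}_u$ and $\mathsf{S4}_u$. Nor do they settle the freeness problem for
$\mathsf{KT}_u$ or for $\mathsf K$ with nominals.

\end{document}
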